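# Exactly Unbiased and Minimax Optimal Off-Policy Evaluation with Old Data under Reward Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation when rewards change over time and most of the data are old. The regression-assisted doubly robust estimator of Liu, Chandak, Thomas and White (2023) turns old data into a proxy for the current reward, and is asymptotically unbiased and normal. We introduce the *flow-assisted* estimator, which also uses context-action pairs that happen to be observed in two different intervals. It is exactly unbiased for every reward sequence, and it has a consistent variance estimator and a Berry–Esseen bound. When new data are sparse, it attains the minimax variance under mean-square drift of any Hölder exponent $H\in(0,1]$, with the sharp constant for $H\ge1/2$. For Lipschitz drift of size $\delta$, with $N$ equally weighted pairs and $n\ll N$ samples per interval, the optimum is $(3/\pi^2+o(1))\,\delta^2N\log(N/n)/n^2$. In the same problem, the asymptotic variance of the regression-assisted estimator is at least of order $\delta^2N^2/n^3$, whatever reward model is used.

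## 1 INTRODUCTION

Off-policy policy evaluation (OPE) asks for the value of a target policy, given data logged by another policy. Importance sampling and the doubly robust (DR) estimator (Dudík et al., 2011) are unbiased when the environment is stationary. If rewards change, pooling old data creates bias and discarding it leaves a small sample. Sliding windows trade one error against the other (Jagerman et al., 2019).

Liu et al. (2023) avoided this tradeoff by using old data only to build features for a survey regression estimator. Conditionally on the old data, they proved a bias of order $1/n$, an asymptotic variance formula, and a studentized central limit theorem. Their theorem does not say how small the variance can be made by reusing old data.

Other work has refined the use of a proxy on a single sample. There are nonasymptotic oracle inequalities (Mou et al., 2022), corrections for many covariates (Zhao et al., 2024), optimal baselines (Jeunen and Gupta, 2026), exactly unbiased cross-fitting with general learners (An et al., 2026), and minimax results for unbiased estimation (Aronow and Lopatto, 2026). When these methods are applied to the current interval, old data still enter only as fixed side information.

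We show that this can cost a polynomial factor in variance, and we give an estimator that removes the loss. It connects the current interval to earlier ones through reward differences of repeatedly observed pairs. The weights on these differences form a flow through time, and conservation of flow makes the estimator exactly unbiased. Table 1 summarizes the improvement. The last column is optimal among all unbiased estimators, and among all estimators when $n\gg\sqrt N$.

**Table 1: Worst-case variance for $N$ equally weighted pairs and $n\ll N$.** The middle column is a lower bound, up to a constant, on the asymptotic variance of Liu et al. (2023) and on the variance of every estimator that is unbiased given the old data.

| Drift exponent | Old data as side information | Flow-assisted |
|---|---|---|
| $H<1/2$ | $\delta^2N^{2H}/n^{1+2H}$ | same order |
| $H=1/2$ | $\delta^2N/n^2$ | $\delta^2N/(n^2\log(N/n))$ |
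| $1/2<H<1$ | $\delta^2N^{2H}/n^{1+2H}$ | $R_\gamma\,\delta^2N/n^2$ |
| $H=1$ | $\delta^2N^2/n^3$ | $(3/\pi^2)\,\delta^2N\log(N/n)/n^2$ |

The constant $R_\gamma$ is an effective resistance, defined in Section 5.

## 2 PROBLEM SETUP

**Notation.** We use the finite population formulation of Liu et al. (2023). A *unit* is a context-action pair $u=(s,a)$, and there are $N$ units. The context distribution $P$, behavior policy $\pi_b$ and target policy $\pi$ define
$$p_u=P(s)\pi_b(a|s)>0,\qquad \mu_u=P(s)\pi(a|s).$$
We take both to be known. In each of $k$ intervals, $n\ge2$ units are drawn independently from $p$ and their rewards are observed. This gives datasets $D_1,\dots,D_k$. The *sampling rate* of unit $u$ is $\lambda_u=np_u$.

**Nonstationary OPE.** We index intervals by their age $i=0,\dots,k-1$, so that age $0$ is the present. Let $x_i(u)=r_{k-i}(u)$ be the reward at age $i$, and let $I_i(u)$ count the draws of $u$ at that age. Rewards do not depend on the draws. The target is
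$$J=\sum_u\mu_ux_0(u).$$
An estimator is *unbiased* if its mean is $J$ for every fixed array $x$. It is *conditionally unbiased* if this also holds given $D_1,\dots,D_{k-1}$.

**Drift.** The following model is used only to compare variances. Fix $H\in(0,1]$ and a nondecreasing function $\gamma$ with $\gamma(1)>0$ and $\gamma(t)/t^{2H}\to1$. We assume that $\gamma$ is a variogram, meaning that $\gamma(|i-j|)=\mathrm E(\Xi_i-\Xi_j)^2$ for some centered Gaussian sequence $\Xi$. Examples are $t^{2H}$ and, to allow for noise, $t^{2H}+\sigma^2\mathbf 1\{t>0\}$.

Let $\mathcal P(\delta)$ be the set of laws of $x$ such that, for all $i,j,u$,
$$\mathrm E\,x_i(u)^2\le1,\qquad \mathrm E\,(x_i(u)-x_j(u))^2\le\delta^2\gamma(|i-j|).$$
Deterministic arrays are included, and units may be arbitrarily dependent. The worst-case risk of an estimator $T$ is $\mathcal R(T)=\sup_{\mathcal P(\delta)}\mathrm E(T-J)^2$.

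## 3 BACKGROUND

### 3.1 The Regression-Assisted Estimator

Given a proxy $m$, the difference estimator is
$$\sum_u\mu_u\Big[m(u)+\frac{I_0(u)}{\lambda_u}\big(x_0(u)-m(u)\big)\Big].$$
Liu et al. (2023) take $m=\phi^\top\hat\beta$. The features $\phi(u)\in\mathbb R^d$ are built from old data, and $\hat\beta$ is an importance-weighted least squares fit on $D_k$. For a fixed population, their Theorem 2 gives bias $O(1/n)$ and variance $\mathrm{AV}+o(1/n)$, where
$$\mathrm{AV}=\frac1n\mathrm{Var}_{u\sim p}\Big(\frac{\mu_u}{p_u}\big(x_0(u)-\phi(u)^\top\beta\big)\Big)\tag{1}$$
and $\beta$ is the population coefficient. Their Theorem 3 adds variance estimation and asymptotic normality.

### 3.2 Repeated Observations in Survey Sampling

Estimating change from matched units is a classical idea. Patterson (1950) and Kowalski and Wesołowski (2014) derive best linear estimators for planned rotation designs with a given correlation model. Repeat-sales price indices use accidental matches (Bailey et al., 1963), weighted according to the time gap (Case and Shiller, 1987). Least squares from pairwise differences has a variance given by an effective resistance (Barooah and Hespanha, 2007). Our construction draws on all three ideas.

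Related questions arise in dynamic trace estimation, where the algorithm chooses its queries (Dharangutte and Musco, 2021), in mean estimation from sparsely observed curves (Cai and Yuan, 2011), and in tracking recurring scalar means (Gafni et al., 2026). To our knowledge, the optimal variance under passive independent sampling, and its separation from conditional estimation, have not been established before.

## 4 OPE ESTIMATORS THAT LINK INTERVALS

### 4.1 Matched Differences

A unit with a small rate $\lambda$ was typically last seen about $1/\lambda$ intervals ago. Using that observation as a proxy costs a variance of order $\delta^2\gamma(1/\lambda)/\lambda$. In contrast, $I_iI_j(x_i-x_j)/\lambda^2$ is unbiased for $x_i-x_j$, with variance at most about $\delta^2\gamma(j-i)/\lambda^2$. Matches are rare, but short gaps make them accurate. We therefore ask:

*How should short matched differences be chained together to estimate the current value?*

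### 4.2 The Flow-Assisted DR Estimator

A *flow* on a window of length $L$ consists of numbers $\theta_i$, $0\le i<L$, and $\theta_{ij}$, $0\le i<j<L$, such that
$$f_0=\sum_i\theta_if_i+\sum_{i<j}\theta_{ij}(f_i-f_j)\quad\text{for all }f\in\mathbb R^L.\tag{2}$$
Each unit has its own flow, with $L_u\le k$, and we require $L_u=1$ when $\lambda_u>1$. Each unit also has proxies $m_i(u)$ and residuals $e_i(u)=x_i(u)-m_i(u)$.

Flows and proxies may be arbitrary functions of *held-out data* $\mathcal H$. These consist of intervals older than all windows and of any draws set aside in advance. In this section and in Theorems 1 and 2, $n$ and $I_i$ refer to the remaining draws. Suppressing the argument $u$ inside the bracket, we define
$$\hat J=\sum_u\mu_u\Big[m_0+\sum_i\theta_i\frac{I_i}{\lambda_u}e_i+\sum_{i<j}\theta_{ij}\frac{I_iI_j}{\lambda_u^2}(e_i-e_j)\Big].\tag{3}$$
Only observed rewards enter (3). Table 2 lists the flows we use. The trivial flow gives the difference estimator.

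**Table 2: Four flows.** Unlisted weights are zero.

| Flow | Weights |
|---|---|
| Trivial | $L=1$ and $\theta_0=1$ |
| Star | $\theta_j=\theta_{0j}=j^{-1}/\sum_{t=1}^{L-1}t^{-1}$ for $j\ge1$ |
| Helmert | $\theta_i=1/L$ and $\theta_{ij}=1/(j(j+1))$ |
| Electrical | $\theta_i=1/L$, and $\theta_{ij}$ minimizes $\sum_{i<j}\theta_{ij}^2\gamma(j-i)$ subject to (2) |

To check (2) for the Helmert flow, let $\bar f_j$ be the mean of $f_0,\dots,f_{j-1}$. Then sum the identity $\bar f_j-\bar f_{j+1}=\sum_{i<j}(f_i-f_j)/(j(j+1))$ over $j$.

## 5 THEORETICAL ANALYSIS

We first give results for arbitrary fixed rewards, conditionally on $\mathcal H$, and then turn to optimality. Proofs are in Appendix A.

Write the coefficients of (3) as
$$a_i(u)=\mu_u\theta_ie_i/\lambda_u,\qquad b_{ij}(u)=b_{ji}(u)=\mu_u\theta_{ij}(e_i-e_j)/\lambda_u^2\quad(i<j),$$
with $b_{ii}=0$ and zero coefficients outside the unit's window. Put $g_i(u)=a_i(u)+\lambda_u\sum_jb_{ij}(u)$ and $\bar g_i=g_i-\sum_up_ug_i(u)$. Finally, let
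$$\sigma_{1u}^2=\lambda_u\sum_i\bar g_i(u)^2,\qquad \sigma_{2u}^2=\lambda_u^2\sum_{i<j}b_{ij}(u)^2,$$
and let $W_1=\sum_u\sigma_{1u}^2$, $W_2=\sum_u\sigma_{2u}^2$ and $W=W_1+W_2$.

**Theorem 1 (Properties of the estimator).** *For every reward array, $\mathrm E[\hat J\mid\mathcal H]=J$. The conditional variance is*
$$V=W_1+n^2\sum_{i<j}\Big[\sum_up_u^2(1-2p_u)b_{ij}(u)^2+\Big(\sum_up_u^2b_{ij}(u)\Big)^2\Big].$$
*It satisfies $(1-2/n)W\le V\le W$ and*
$$V\le\sum_u\mu_u^2\Big(1+\sqrt{2\lambda_u(L_u-1)}\Big)^2\Big[\sum_i\frac{\theta_i^2e_i^2}{\lambda_u}+\sum_{i<j}\frac{\theta_{ij}^2(e_i-e_j)^2}{\lambda_u^2}\Big].\tag{4}$$

**Variance estimation.** Let $\psi_i(u)=a_i(u)+\sum_jb_{ij}(u)I_j(u)$, and set $\hat V=\hat A-\hat B$, where
$$\hat A=\frac n{n-1}\sum_i\Big[\sum_uI_i\psi_i^2-\frac1n\Big(\sum_uI_i\psi_i\Big)^2\Big],\qquad \hat B=\sum_u\sum_{i<j}b_{ij}^2I_iI_j.$$
The jackknife term $\hat A$ counts interactions twice (Efron and Stein, 1981), and $\hat B$ corrects for this.

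**Theorem 2 (Normal approximation).** *Suppose $W>0$, and let $\kappa=W^{-2}\sum_u(\sigma_{1u}^4/\lambda_u+\sigma_{2u}^4/\lambda_u^2)$. For a universal constant $C$, conditionally on $\mathcal H$,*
$$\mathrm E\Big|\frac{\hat V}W-1\Big|\le C\sqrt\kappa,\qquad \sup_z\Big|\Pr\Big(\frac{\hat J-J}{\hat V^{1/2}}\le z\Big)-\Phi(z)\Big|\le C\kappa^{1/6}.$$
*The ratio may be defined arbitrarily when $\hat V\le0$.*

Thus $\hat J\pm z_{\alpha/2}\hat V^{1/2}$ has coverage $1-\alpha+O(\kappa^{1/6})$. For example, suppose $p$ is uniform, $n\le N$, and no unit contributes more than $KW/N$ to $W$. Then $\kappa\le KN/n^2$.

The next corollary shows that nothing is lost asymptotically relative to the earlier guarantee. Its first part is standard sample splitting.

**Corollary 1.**

1. *Fix the population and features, with $\sum_u\mu_u\phi(u)\phi(u)^\top$ invertible and $\mathrm{AV}>0$. Use the trivial flow and $m_0=\phi^\top\hat\beta$, with $\hat\beta$ fitted on $\lceil\sqrt n\rceil$ held-out current draws. Then $\hat J$ has zero bias, variance $\mathrm{AV}+o(1/n)$, and a standard normal studentized limit.*
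2. *Fix the proxies and a bounded number of candidate assignments of flows to units, each with $\kappa\log^4n\to0$. Using $\lceil n/\log n\rceil$ further held-out draws per interval, one can select a candidate whose variance is $1+o_P(1)$ times the smallest. The trivial flow may be one of the candidates.*

**The optimal variance.** Define the energy $\mathcal E(f)=\sum_{0\le i<j}(f_i-f_j)^2/\gamma(j-i)$. For $1/2<H<1$, let $R_\gamma$ be the supremum of $f_0^2/\mathcal E(f)$ over nonzero finitely supported $f$. This is the effective resistance from age $0$ to infinity, and Lemma 2 shows that it is finite and positive. Put
$$v(\lambda)=\begin{cases}\lambda^{-1-2H},&0<H<1/2,\\ \lambda^{-2}/\log(1/\lambda),&H=1/2,\\ R_\gamma\lambda^{-2},&1/2<H<1,\\ (3/\pi^2)\lambda^{-2}\log(1/\lambda),&H=1,\end{cases}\qquad V^*=\delta^2\sum_u\mu_u^2v(\lambda_u).$$

From here on, $n$ counts all draws in an interval, including held-out ones. We keep $\gamma$ fixed and consider any sequence of problems with
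$$n\to\infty,\qquad\max_u\lambda_u\to0,\qquad0<\delta\le\min_u\lambda_u^H,\qquad k\min_u\lambda_u\ge\log^2(1/\delta).\tag{5}$$
In words, new data are sparse, rewards drift by at most a constant between typical visits, and the history is long. The policies are otherwise arbitrary.

We use the following instance of (3), with $\Lambda_u=\log(1/\lambda_u)$. Hold out $\lceil\rho n\rceil$ draws from each interval. For every $i$, let $m_i(u)$ be the latest held-out reward of $u$, or zero if there is none.

- For $H<1/2$, take $\rho=1/2$ and the trivial flow.
- For $H\ge1/2$, take $\rho=(\min_u\Lambda_u)^{-1/8}$ and $L_u=\lceil1/(\lambda_u\sqrt{\Lambda_u})\rceil$. Use the star flow if $H=1/2$, and the electrical flow otherwise.

This estimator does not require $\delta$.

**Theorem 3 (Minimax optimality).** *Assume (5) and $H\ge1/2$.*

1. *$\mathcal R(\hat J)\le(1+o(1))V^*$.*
2. *Every unbiased estimator $T$ has $\mathcal R(T)\ge(1-o(1))V^*$.*
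3. *If $\delta^2\max_u\mu_u^2v(\lambda_u)/\lambda_u^2=o(V^*)$, the same lower bound holds for every estimator.*

*For $H<1/2$, all three statements hold up to constant factors depending only on $\gamma$.*

For uniform $p$ and $\mu$, the condition in part 3 is $N=o(n^2)$. The proof also shows that the Helmert flow, which does not require $\gamma$, has the optimal order for all $H>1/2$. At $H=1$ it is asymptotically within a factor $\pi^2/9<1.1$ of the optimum.

The guarantee of Theorem 1 averages over the old draws inside the window. The next result shows that this averaging is needed for the improvement.

**Theorem 4 (The cost of conditioning on all old data).** *Assume (5), and let $z_u=\delta^2\mu_u^2\lambda_u^{-1-2H}$. There are a constant $c=c(\gamma)>0$ and a law in $\mathcal P(\delta)$, satisfying both constraints surely, under which:*

1. *every conditionally unbiased estimator has mean squared error at least $c\sum_uz_u$;*
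2. *every $d$-dimensional feature map built from old data has $\mathrm E[\mathrm{AV}]\ge c\big(\sum_uz_u-4(d+1)\max_uz_u\big)$.*

Uniform $p$ and $\mu$, with $d+1\le N/8$, give Table 1. Conditional unbiasedness therefore loses an unbounded factor whenever $H\ge1/2$, and a polynomial factor whenever $H>1/2$.

## 6 EXTENSION TO REINFORCEMENT LEARNING

Consider a finite horizon MDP with a known, fixed initial distribution and transition kernel, and with changing rewards. Take trajectories as units and their returns as $x_i(u)$. Let $p_u$ and $\mu_u$ be the trajectory probabilities under the two policies. Theorems 1 and 2 and the upper bound in Theorem 3 then apply unchanged. We do not claim the lower bounds here, because the additive structure of returns carries further information.

## 7 CONCLUSION

Chaining accidental repeat observations gives an exactly unbiased estimator with large sample confidence intervals and asymptotically minimax variance. For drift smoother than a random walk, it improves on the regression-assisted variance by a polynomial factor.

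The matched terms require the context probabilities, whereas the regression-assisted estimator needs only importance ratios and feature totals. The sharp lower bounds concern mean-square drift. Sharp constants for $H<1/2$, and for pointwise drift constraints, are not determined here.

## A TECHNICAL DETAILS

Constants $c,C$ may change from line to line. They are universal in A.1 and A.2. From A.4 on they may depend on $\gamma$, and we freely use $ct^{2H}\le\gamma(t)\le Ct^{2H}$ for $t\ge1$.

### A.1 Proof of Theorem 1

Intervals are independent, so $\mathrm EI_i=\lambda_u$ and $\mathrm EI_iI_j=\lambda_u^2$ for $i\ne j$. By (2), the bracket in (3) has mean $m_0+e_0=x_0$. With $Z_i(u)=I_i(u)-\lambda_u$, and since $\sum_uZ_i(u)=0$,
$$\hat J-J=\sum_i\sum_u\bar g_i(u)Z_i(u)+\sum_{i<j}\sum_ub_{ij}(u)Z_i(u)Z_j(u).\tag{6}$$
Terms indexed by different sets of ages are uncorrelated, and $Z_i$ has covariance $n(\mathrm{diag}(p)-pp^\top)$. This gives the formula for $V$.

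Cauchy–Schwarz gives $(\sum_up_u^2b_{ij})^2\le\sum_up_u^3b_{ij}^2$, so $V\le W$. Since $p_u\le1/n$ whenever $b_{ij}(u)\ne0$, we also have $V\ge(1-2/n)W$.

For (4), let $\alpha_u^2=\lambda_u\sum_ia_i^2$ and $\epsilon_u^2=2\lambda_u(L_u-1)$. By Cauchy–Schwarz, $\lambda_u\sum_i(\lambda_u\sum_jb_{ij})^2\le\epsilon_u^2\sigma_{2u}^2$. Replacing $\bar g_i$ by $g_i$ can only increase $W_1$, so
$$W\le\sum_u\big[(\alpha_u+\epsilon_u\sigma_{2u})^2+\sigma_{2u}^2\big]\le\sum_u(1+\epsilon_u)^2(\alpha_u^2+\sigma_{2u}^2).$$
This is (4). ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *Let $U_l$ be finitely many independent draws from $p$. For units with $p_u\le1/2$, let $F_u$ be a function of $(\mathbf 1\{U_l=u\})_l$. Then $\mathrm{Var}(\sum_uF_u)\le2\sum_u\mathrm{Var}(F_u)$.*

*Proof.* Let $\xi_l(u)$ be the standardized indicator and $\Gamma$ the covariance matrix of $\xi_l$. Then $\Gamma\preceq\mathrm{diag}(1/(1-p_u))\preceq2\,\mathrm{Id}$. Expand
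$$F_u-\mathrm EF_u=\sum_{S\ne\emptyset}c_S(u)\prod_{l\in S}\xi_l(u).$$
The variance of the sum is $\sum_Sc_S^\top\Gamma^{\circ|S|}c_S$, where $\circ$ is the entrywise product. Entrywise products preserve positive semidefiniteness, so $\Gamma^{\circ m}\preceq(2\,\mathrm{Id})\circ\Gamma^{\circ(m-1)}=2\,\mathrm{Id}$. ∎

**Moments.** Since $\sum_u\lambda_u=n$, and $\sigma_{2u}=0$ when $\lambda_u>1$, Cauchy–Schwarz gives $\kappa\ge1/(2n)$.

A centered binomial or Poisson count with mean $\lambda\le1$ has $\|Z\|_4^2\le2\sqrt\lambda$. Martingale differences satisfy $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$ (Burkholder, 1973). Applying this once, and then twice, to independent such counts gives
$$\Big\|\sum_ic_iZ_i\Big\|_4^2\le C\sqrt\lambda\sum_ic_i^2,\qquad\Big\|\sum_{i<j}c_{ij}Z_iZ_j\Big\|_4^2\le C\lambda\sum_{i<j}c_{ij}^2.\tag{7}$$

**Consistency.** The term $\hat A$ is unchanged if $\psi_i$ is replaced by $\tilde\psi_i=\bar g_i+\sum_jb_{ij}Z_j$, which is independent of the draws at age $i$. Conditioning on the other ages,
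$$\sum_i\frac1n\mathrm E\Big(\sum_uI_i\tilde\psi_i\Big)^2\le\sum_i\mathrm E\Big[\sum_up_u\tilde\psi_i^2+n\Big(\sum_up_u\tilde\psi_i\Big)^2\Big]\le\frac{W_1+2W_2}n+\frac{2W_2}n.$$

Let $A_u=\sum_iI_i\tilde\psi_i^2$ and $B_u=\sum_{i<j}b_{ij}^2I_iI_j$. Their means are $\sigma_{1u}^2+2(1-p_u)\sigma_{2u}^2$ and $\sigma_{2u}^2$. If $\lambda_u\le1$, then $\|I_i\|_2\le\sqrt{2\lambda_u}$. Independence, the triangle inequality and (7) give
$$\|A_u\|_2+\|B_u\|_2\le C\big(\sigma_{1u}^2/\sqrt{\lambda_u}+\sigma_{2u}^2/\lambda_u\big).$$
By Lemma 1, the sums over these units have variance at most $C\kappa W^2$.

Over units with $\lambda_u>1$, we have $B_u=0$, and $\sum_uA_u$ is a sum of independent terms, one per draw. Its variance is at most $\sum_u\lambda_u\sum_i\bar g_i(u)^4\le\kappa W^2$. Since $1/n\le C\sqrt\kappa$,
$$\mathrm E|\hat A-W_1-2W_2|+\mathrm E|\hat B-W_2|\le C\sqrt\kappa\,W.\tag{8}$$
This proves the first claim.

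**Normality.** Let $h_{ij}(u,u')=b_{ij}(u)\mathbf 1\{u=u'\}$. Let $\bar h_{ij}$ be its projection in $L^2(p\otimes p)$ onto functions that are centered in each argument. In terms of the draws $U_{il}$, equation (6) reads
$$\hat J-J=\sum_i\sum_{l\le n}\bar g_i(U_{il})+\sum_{i<j}\sum_{l,l'\le n}\bar h_{ij}(U_{il},U_{jl'}).$$
Extend each sample to an infinite sequence. Let $T'$ be the same expression with independent $\mathrm{Poisson}(n)$ sample sizes $M_i$. All summands are orthogonal and $\mathrm E|M_i-n|\le\sqrt n$. Counting the summands that are added or removed gives $\mathrm E(\hat J-J-T')^2\le2V/\sqrt n$.

The centered counts $Z_i'(u)$ of the Poisson samples are independent. Put
$$F_u=\sum_i\bar g_i(u)Z_i'(u)+\sum_{i<j}b_{ij}(u)Z_i'(u)Z_j'(u).$$
The difference $\sum_uF_u-T'$ is the bilinear form in the $Z'$ with kernels $h_{ij}-\bar h_{ij}$. Its second moment is $n^2\sum_{i<j}\|h_{ij}-\bar h_{ij}\|^2=W-V\le2W/n$. Hence
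$$\mathrm E\Big(\hat J-J-\sum_uF_u\Big)^2\le C\sqrt\kappa\,W.\tag{9}$$

The $F_u$ are independent and centered, with total variance $W$. If $\lambda_u>1$, then $F_u$ is linear, and we split it into $\lceil\lambda_u\rceil$ independent identically distributed pieces with Poisson means in $(1/2,1]$. By (7), the fourth moments of all resulting summands total at most $C\kappa W^2$. By Cauchy–Schwarz, their absolute third moments total at most $C\sqrt\kappa\,W^{3/2}$.

The Berry–Esseen theorem now bounds the Kolmogorov distance from $\sum_uF_u/\sqrt W$ to the standard normal by $C\sqrt\kappa$. To finish, apply Markov's inequality to the normalized errors in (8) and (9), with threshold $\kappa^{1/6}$. ∎

### A.3 Proof of Corollary 1

For part 1, set $\hat\beta=0$ when the sample Gram matrix is singular. Otherwise, Cramer's rule and the Cauchy–Binet formula express $\hat\beta$ as a convex combination of exact fits on sets of $d$ units. Thus $\hat\beta$ is uniformly bounded. It converges in probability to $\beta$ by the law of large numbers. The variance $V$ is (1) with $\hat\beta$ in place of $\beta$, so $\mathrm EV=\mathrm{AV}+o(1/n)$. Also $\kappa=O_P(1/n)$, and Theorem 2 applies.

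For part 2, let $\varrho=\lceil n/\log n\rceil/n$. On the held-out sample, $\lambda_u$, $\sigma_{1u}^2$ and $\sigma_{2u}^2$ are multiplied by $\varrho$, $\varrho^{-1}$ and $\varrho^{-2}$. Compute $\hat A$ and $\hat B$ on that sample, and select the candidate that minimizes $\hat W=\varrho(\hat A-2\hat B)+\varrho^2\hat B$. By (8), $\mathrm E|\hat W/W-1|\le C\varrho^{-2}\sqrt\kappa\to0$ for every candidate. Theorem 1 gives $V/W\to1$. ∎

### A.4 Two Resistance Calculations

Let $\mathcal E_L$ be the energy restricted to $0\le i<j<L$, and define
$$R_L=\sup_{f\text{ nonconstant}}\frac{(f_0-\bar f_L)^2}{\mathcal E_L(f)}.$$
The electrical flow has $\sum\theta_{ij}^2\gamma(j-i)=R_L$. This is Thomson's principle (Doyle and Snell, 1984). Indeed, Cauchy–Schwarz gives one inequality. Equality holds for $\theta_{ij}=(h_i-h_j)/\gamma(j-i)$, where $h$ represents $f\mapsto f_0-\bar f_L$ in the inner product of $\mathcal E_L$.

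Comparison with the Helmert flow gives
$$R_L\le\sum_{j=1}^{L-1}\frac{\sum_{t\le j}\gamma(t)}{j^2(j+1)^2}.\tag{10}$$
The right side is bounded if $H<1$, and equals $(1/3+o(1))\log L$ if $H=1$.

**Lemma 2.**

1. *If $1/2<H<1$, then $0<R_\gamma<\infty$ and $\limsup_LR_L\le R_\gamma$.*
2. *If $H=1$, then $R_L\le(3/\pi^2+o(1))\log L$.*
3. *If $H=1$, the sequence $f_i=\log_+(M/(i+1))/\log M$ has $\mathcal E(f)\le(\pi^2/3+o(1))/\log M$ and $\sum_if_i^2\le2M/\log^2M$.*

*Proof.* Choose $f^L$ with $\bar f^L_L=0$, $\mathcal E_L(f^L)=1$ and $(f_0^L)^2=R_L$. Then
$$\sum_{i<L}(f_i^L)^2=\frac1L\sum_{i<j<L}(f_i^L-f_j^L)^2\le\frac{\gamma(L)}L.\tag{11}$$

*Part 1.* For finitely supported $f$, we have $\bar f_L\to0$, so (10) gives $R_\gamma<\infty$. The indicator of $0$ has finite energy, so $R_\gamma>0$.

Let $h_i^L=(1-i/L)_+f_i^L$, extended by zero. By (11),
$$\mathcal E(h^L)\le2+2\,\frac{\gamma(L)}L\sum_{t\ge1}\frac{\min(1,t/L)^2}{\gamma(t)}\le C.$$
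Consider the Hilbert space with squared norm $f_0^2+\mathcal E(f)$, in which coordinate maps are continuous. Along a subsequence attaining $\limsup R_L$, the $h^L$ converge weakly to some $f$ in the closed span of the finitely supported sequences. Then $f^L\to f$ pointwise, and Fatou's lemma gives $\mathcal E(f)\le1$. Hence $\limsup R_L=f_0^2\le R_\gamma$.

*Part 2.* Fix $\eta\in(0,1)$. Choose $A$ so large that
$$0<\gamma(\lfloor x'\rfloor-\lfloor x\rfloor)\le(1+\eta)(x'-x)^2$$
whenever $x\ge e^A$ and $x'\ge e^\eta x$. Put $F(y)=f^L_{\lfloor e^y\rfloor}$. Write the energy as an integral over unit squares and substitute $x=e^y$, $x'=e^{y+z}$. For large $L$, this gives
$$1+\eta\ge\int_\eta^{1/\eta}\frac{e^z}{(e^z-1)^2}\int_A^{\log L-z}\big(F(y)-F(y+z)\big)^2\,dy\,dz.$$
By Cauchy–Schwarz, the inner integral is at least $z^2(\alpha_z-\beta_z)^2/\log L$. Here $\alpha_z$ and $\beta_z$ are the averages of $F$ on $[A,A+z]$ and $[\log L-z,\log L]$.

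Since $(f_i^L-f_0^L)^2\le\gamma(i)$, we have $|\alpha_z-f_0^L|\le C_\eta$. By Jensen's inequality and (11), $\beta_z^2\le C_\eta L^{-1}\sum_i(f_i^L)^2\le C_\eta$. Therefore
$$\big(\sqrt{R_L}-C_\eta\big)_+^2\int_\eta^{1/\eta}\frac{z^2e^z}{(e^z-1)^2}\,dz\le(1+\eta)\log L.$$
Over $(0,\infty)$, the integral equals $\sum_{m\ge1}2/m^2=\pi^2/3$. Let $L\to\infty$ and then $\eta\to0$.

*Part 3.* We have
$$\mathcal E(f)\log^2M\le\sum_{i=1}^M\sum_{t\ge1}\frac{\log^2(1+t/i)}{\gamma(t)}.$$
Any fixed number of terms of the inner sum contributes $O(i^{-2})$. Since $\gamma(t)\sim t^2$, comparison with an integral bounds the inner sum, as $i\to\infty$, by
$$\frac{1+o(1)}i\int_0^\infty\frac{\log^2(1+y)}{y^2}\,dy=\frac{\pi^2/3+o(1)}i.$$
Sum over $i$. The last claim follows from $\int_0^1\log^2y\,dy=2$. ∎

### A.5 Proof of the Upper Bound in Theorem 3

Fix a unit and drop its subscript. In each interval, it appears in the held-out draws with probability at least $1-e^{-\rho\lambda}\ge\rho\lambda/2$. The age of its proxy is therefore dominated by a geometric variable $\tau$ with this success probability. By (5), $\rho\log(1/\delta)\to\infty$. So the unit is never seen with probability at most $e^{-\rho\lambda k}\le\delta^2$, eventually. Since $L\le1/\lambda$, for $i<L$ we get
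$$\mathrm Ee_i^2\le\delta^2\,\mathrm E\gamma(L+\tau)+\delta^2\le C\delta^2(\rho\lambda)^{-2H}.$$
For $H<1/2$, inequality (4) now gives the claim.

For $H\ge1/2$, the remaining draws have rate $(1-o(1))\lambda$, and $\lambda L\to0$, both uniformly over units. Also $e_i-e_j=x_i-x_j$. By (4), the unit contributes at most $(1+o(1))\delta^2\mu^2$ times
$$C\rho^{-2H}\lambda^{-1-2H}\sum_i\theta_i^2+\lambda^{-2}\sum_{i<j}\theta_{ij}^2\gamma(j-i).$$
Note that $\log L\sim\Lambda$ and $\rho^{-1}\le\Lambda^{1/8}$.

If $H=1/2$, the star flow makes the first term $O(\lambda^{-2}\Lambda^{-15/8})$ and the second $(1+o(1))\lambda^{-2}/\Lambda$.

If $H>1/2$, the first term is $O(\lambda^{-2H}\Lambda^{3/4})=o(v(\lambda))$. The second is $R_L/\lambda^2\le(1+o(1))v(\lambda)$ by Lemma 2. For the Helmert flow, replace $R_L$ by the right side of (10). ∎

### A.6 A Least Favorable Drift

For a centered Gaussian vector $X$ with nonsingular covariance $\Sigma$, and a set $S$ of indices, define
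$$Q_S(f)=f_S^\top(\Sigma_{SS})^{-1}f_S=\sup_{w\text{ supported on }S}\frac{(w^\top f)^2}{\mathrm{Var}(w^\top X)},\qquad Q_\emptyset=0.$$
This is the Fisher information in $X_S$ about a shift in direction $f$.

**Lemma 3.** *Fix $\eta\in(0,1)$. For all small $\lambda$, there are an integer $\ell\le1/\lambda$ with $\gamma(\ell)\le\lambda^{-2H}$, a centered Gaussian sequence $X$, and a sequence $f$ with $f_0=1$, satisfying the following.*

1. *Both sequences vanish from index $\ell$ on, and $(X_i)_{i<\ell}$ is nondegenerate.*
2. *$\mathrm E(X_i-X_j)^2\le(1+\eta)\gamma(|i-j|)$ and $(f_i-f_j)^2\le C_\eta\gamma(|i-j|)/(\lambda^2v(\lambda))$.*
3. *If $S$ contains each $i<\ell$ independently with probability $q\le\lambda$, then $\mathrm EQ_S(f)\le(1+\eta)/v(\lambda)$. For $H<1/2$, the numerator is $C_\eta$ instead.*

*Proof.* Let $\Lambda=\log(1/\lambda)$ and $\ell=\lfloor\varepsilon/\lambda\rfloor$. Take $\varepsilon$ to be a small constant if $H<1/2$, $\Lambda^{-1/2}$ if $1/2\le H<1$, and $\Lambda^{-3}$ if $H=1$. Then $\gamma(\ell)\le\lambda^{-2H}$ for small $\lambda$.

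Write $\|h\|_Y$ for the least constant such that $|w^\top h|\le\|h\|_Y\,\mathrm{sd}(w^\top Y)$ for all $w$. Suppose $X=Y+Y'$ with independent summands, and $f=h+h'$ on $S$. Then Cauchy–Schwarz gives
$$Q_S(f)\le\|h\|_Y^2+\|h'\|_{Y'}^2.\tag{12}$$

*Step 1: a small rough component.* Let $\zeta$ be a stationary Gaussian sequence with spectral density $b(|\omega|+1/\ell)^{1-2H}$ on $[-\pi,\pi]$. Put $Y_i=\sum_{j=i}^{\ell-1}\zeta_j$, which is nondegenerate for $i<\ell$.

Let $D_t(\omega)\le\min(t,\pi/|\omega|)$ be the modulus of the Fourier transform of $t$ consecutive ones. Set $\Lambda_*=\Lambda$ if $H=1$, and $\Lambda_*=1$ otherwise. Splitting the integral at $|\omega|=1/t$ shows that, for $1\le t\le\ell$ and $\alpha=\pm(1-2H)$,
$$\int_{-\pi}^\pi D_t(\omega)^2(|\omega|+1/\ell)^\alpha\,d\omega\le C\Lambda_*t^{1-\alpha}.\tag{13}$$
Choosing $b=c\eta/\Lambda_*$ therefore ensures $\mathrm E(Y_i-Y_j)^2\le\eta\gamma(|i-j|)$.

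For $i<j\le\ell$, let $\chi^{ij}$ equal one up to $i$, vanish from $j$ on, and be linear in between. With $\tilde w_l=\sum_{l'\le l}w_{l'}$,
$$w^\top Y=\sum_{l<\ell}\tilde w_l\zeta_l,\qquad w^\top\chi^{ij}=\frac1{j-i}\sum_{i\le l<j}\tilde w_l.$$
Parseval's identity, Cauchy–Schwarz and (13) with $\alpha=2H-1$ give
$$\|\chi^{ij}\|_Y^2\le K(j-i)^{-2H},\qquad K=C_\eta\Lambda_*^2.\tag{14}$$

*Step 2: the case $H<1/2$.* Take $X=Y$, and let $f$ be the indicator of $0$. Let $\tau$ be the least positive element of $S\cup\{\ell\}$. By (14), $Q_S(f)\le K\tau^{-2H}\mathbf 1\{0\in S\}$. Hence
$$\mathrm EQ_S(f)\le K\lambda\Big(\lambda\sum_{t=1}^{\ell-1}t^{-2H}+\ell^{-2H}\Big)\le C_\eta\lambda^{1+2H}.$$

*Step 3: a general bound for $H\ge1/2$.* Let $\ell_1=\lfloor\varepsilon\ell\rfloor$ and $Y_i'=\Xi_{i\wedge\ell_1}-\Xi_{\ell_1}$, independently of $Y$. Put $X=Y+Y'$. Since $\gamma$ is nondecreasing, $X$ satisfies the increment bound.

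Let $f$ be supported on $[0,\ell_1/2]$, and write $d_{ij}=(f_i-f_j)^2/\gamma(j-i)$. Interpolate $f$ linearly between consecutive points of $S\cup\{\ell\}$. The interpolant is a combination of $|S|$ sequences $\chi^{ij}$, so (14) gives
$$Q_S(f)\le CK|S|\Big(\sum_{i<j\text{ in }S}d_{ij}+\ell^{-2H}\sum_{i\in S}f_i^2\Big).\tag{15}$$

For $S=\{i,j\}$ with $i<j<\ell_1$, we need a sharper bound. Put
$$h_l'=(f_i-f_j)\,\mathrm{Cov}(Y_l',Y_i'-Y_j')/\gamma(j-i).$$
Then $\|h'\|_{Y'}^2\le d_{ij}$ and $(h_j')^2\le d_{ij}\gamma(\ell_1)$. Moreover $h_i'-h_j'=f_i-f_j$, so $f-h'$ agrees on $S$ with $(f_j-h_j')\chi^{\ell_1\ell}$. By (12), (14) and $(\ell_1/\ell)^{2H}\le\varepsilon$,
$$Q_S(f)\le(1+CK\varepsilon)d_{ij}+CKf_j^2\ell^{-2H}.$$

We use (15) for all other sets. For $S=\{i,j\}$ with $i<j$ and $j\ge\ell_1$, it gives $Q_S(f)\le CKf_i^2j^{-2H}$. For singletons and for sets of size at least three, we use
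$$\mathrm E\big[|S|\mathbf 1\{i\in S\}\big]\le2\lambda,\qquad\mathrm E\big[|S|\mathbf 1\{i,j\in S,\ |S|\ge3\}\big]\le3\varepsilon\lambda^2.$$
The second bound follows from $m\le3(m-2)$ for $m\ge3$. Each particular two-point set has probability at most $\lambda^2$. Summing over all cases yields
$$\frac{\mathrm EQ_S(f)}{\lambda^2}\le(1+CK\varepsilon)\mathcal E_\ell(f)+CK\Big(\frac1{\lambda\ell^{2H}}+\sum_{j=\ell_1}^{\ell}j^{-2H}\Big)\sum_if_i^2.\tag{16}$$
Our choices ensure $K\varepsilon\to0$.

*Step 4: the choice of $f$.*

- If $H=1/2$, take the indicator of $0$. Then $\mathcal E_\ell(f)\sim\Lambda$, and the last term of (16) is $O(\sqrt\Lambda)$.
- If $1/2<H<1$, fix a finitely supported $f$ with $f_0=1$ and $\mathcal E(f)\le(1+\eta/2)/R_\gamma$. The last term tends to zero.
- If $H=1$, take $f$ from Lemma 2 with $M=\lfloor\varepsilon^3/\lambda\rfloor$. Then $\mathcal E(f)\le(\pi^2/3+o(1))/\Lambda$. The last term is $O(\Lambda^2\cdot\lambda\varepsilon^{-2}\cdot M\Lambda^{-2})=O(\Lambda^{-3})$.

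This proves part 3. For $H<1$, the increment bound on $f$ holds because $f$ is fixed and $\lambda^2v(\lambda)$ is bounded. For $H=1$, it follows from $|f_i-f_j|\le|i-j|/\log M$. ∎

### A.7 Proof of the Lower Bounds in Theorem 3

We give the proof for $H\ge1/2$. For $H<1/2$, fix $\eta=1/2$ and use the constant $C_\eta$ in the information bound.

Apply Lemma 3 independently to each unit, obtaining $X(u)$, $f(u)$, $\ell_u$ and the covariance $\Sigma_u$. By (5), $\ell_u\le k$. The set $S_u$ of ages below $\ell_u$ at which $u$ is observed has independent inclusions, each with probability $1-(1-p_u)^n\le\lambda_u$. Put
$$G=\sum_u\mu_u^2v(\lambda_u),\qquad c_u=\mu_uv(\lambda_u),\qquad\mathcal I=\sum_uc_u^2Q_{S_u}(f(u)).$$
Lemma 3 and the relation $\lambda^{-2H}=o(v(\lambda))$ give
$$\mathrm E\,\mathcal I\le(1+\eta)G,\qquad\mathrm E\Big(\sum_u\mu_uX_0(u)\Big)^2=o(G).\tag{17}$$

We use the rewards
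$$x(u)=\frac{\delta}{\sqrt{1+2\eta}}\big(X(u)+\vartheta c_uf(u)\big),$$
where $\vartheta$ is independent of everything else. They vanish from age $\ell_u$ on. So whenever the drift bound holds, we also have $\mathrm Ex_i(u)^2\le\delta^2\gamma(\ell_u)\le1$. Below we divide rewards and estimators by $\delta/\sqrt{1+2\eta}$.

**Unbiased estimators.** Take $\vartheta=0$, which gives a law in $\mathcal P(\delta)$. We use a covariance argument in the spirit of Godambe and Joshi (1965). Let
$$\Psi=\sum_uc_uf(u)^\top\Sigma_u^{-1}X(u).$$
Any unbiased $T$ of finite risk satisfies $\mathrm E[T\Psi]=\mathrm E[J\Psi]=\sum_u\mu_uc_u=G$. Gaussian conditioning gives
$$\mathrm E[\Psi\mid\text{data}]=\sum_uc_uf(u)_{S_u}^\top\big((\Sigma_u)_{S_uS_u}\big)^{-1}X(u)_{S_u},$$
which has second moment $\mathrm E\,\mathcal I$. By Cauchy–Schwarz and (17), $\mathrm ET^2\ge G/(1+\eta)$. Hence
$$\mathrm E(T-J)^2=\mathrm ET^2-\mathrm EJ^2\ge\frac G{1+\eta}-o(G).$$

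**All estimators.** Take $\vartheta\sim\mathcal N(0,1/(\eta G))$. By Lemma 3, this adds at most
$$\frac{C_\eta\,\mu_u^2v(\lambda_u)}{\eta G\lambda_u^2}\,\gamma(|i-j|)$$
to a mean squared increment. Under the condition in part 3, this is eventually at most $\eta\gamma(|i-j|)$, so the law belongs to $\mathcal P(\delta)$.

Given the sampled units, the model is a Gaussian shift, and $\vartheta$ has posterior variance $(\eta G+\mathcal I)^{-1}$. By Jensen's inequality, every $T$ satisfies $\mathrm E(T-\vartheta G)^2\ge G/(1+2\eta)$. By (17), $J-\vartheta G$ has second moment $o(G)$. The triangle inequality in $L^2$ gives $\mathrm E(T-J)^2\ge G/(1+2\eta)-o(G)$.

In both cases, undo the scaling and let $\eta\to0$. ∎

### A.8 Proof of Theorem 4

Let $\zeta_u$ be independent uniform signs, $\ell_u=\lceil1/\lambda_u\rceil$ and $t_u=c_0\delta\lambda_u^{-H}$. Define
$$x_i(u)=\zeta_ut_u(1-i/\ell_u)_+.$$
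Then $|x_i(u)|\le c_0$ and $|x_i(u)-x_j(u)|\le c_0\delta|i-j|^H$. Both constraints hold surely for small $c_0$.

Call $u$ *unseen* if it is not drawn at ages $1,\dots,\ell_u-1$. Since $p_u\le1/2$ eventually, this has probability at least $(1-p_u)^{1/p_u}\ge1/4$. Given the old data, the signs of unseen units are independent and uniform, and all other signs are known. We condition on the old data in the next two paragraphs.

For part 1, let $O_u=\mathbf 1\{I_0(u)>0\}$ and $q_u=\mathrm EO_u\le\lambda_u$. For an unseen unit, conditional unbiasedness gives $\mathrm E[T\zeta_u]=\mu_ut_u$. Also $\mathrm E[T\zeta_u(1-O_u)]=0$, because the data do not involve $\zeta_u$ when $O_u=0$. Therefore
$$\mathrm E[(T-J)\zeta_uO_u]=(1-q_u)\mu_ut_u.$$
The variables $\zeta_uO_u/\sqrt{q_u}$ of unseen units are orthonormal. Bessel's inequality gives
$$\mathrm E(T-J)^2\ge\sum_{u\text{ unseen}}\frac{(1-q_u)^2\mu_u^2t_u^2}{q_u}\ge c\sum_{u\text{ unseen}}z_u.$$

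For part 2, let $y_u=\mu_ux_0(u)/\sqrt{\lambda_u}$. Consider the span of $(\sqrt{p_u})_u$ and the $d$ coordinates of $(\mu_u\phi(u)/\sqrt{\lambda_u})_u$, and let $\Pi$ project onto its orthogonal complement. By (1), $\mathrm{AV}\ge y^\top\Pi y$ for every $\beta$. Since $0\le\Pi_{uu}\le1$ and $\sum_u(1-\Pi_{uu})\le d+1$,
$$\mathrm E[\mathrm{AV}]\ge c_0^2\sum_{u\text{ unseen}}\Pi_{uu}z_u\ge c_0^2\Big(\sum_{u\text{ unseen}}z_u-(d+1)\max_uz_u\Big).$$

Averaging both bounds over the old data completes the proof. ∎
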